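# Local linear regression for functional data without regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear estimate for functional inputs is usually built by regularizing an ill-posed problem. We ask what happens when the regularization is removed. For every log-concave distribution of the curves, every point and every penalty, zero included, we identify an effective sample size that governs the variance. This yields a necessary and sufficient condition for consistency. For Gaussian curves with eigenvalues of order $j^{-a}$, the unpenalized estimate has mean square error $O(h^4+1/(nF(h)))$, where $F$ is the small ball probability. Its variance exceeds the Nadaraya-Watson variance by an explicit factor between $1$ and $a$. For geometrically decaying eigenvalues, consistency is lost at a sharp threshold given by the auxiliary function of $F$.

**Keywords:** Functional data; Local linear regression; Interpolation; Local covariance operator; Small ball probability; Log-concavity.

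## 1 Introduction

### 1.1 The data and the model

Let $H$ be a separable Hilbert space of infinite dimension. We observe $n$ independent copies of $(y,X)\in\mathbb R\times H$, where
$$y=m(X)+\varepsilon .$$
The noise is independent of $X$, centered, and has variance $\sigma^2\in(0,\infty)$. The target is $m(x_0)$ for a fixed curve $x_0$. We write $F(h)=\mathbb P(\|X-x_0\|\le h)$.

Berlinet, Elamine, Mas (2011), BEM from now on, extended the local linear method of Fan (1993) to this model. We follow their arXiv version. Their penalized estimate is the intercept $a_0$ in
$$\min_{a_0\in\mathbb R,\ \varphi\in H}\ \sum_{i=1}^n\big(y_i-a_0-\langle\varphi,X_i-x_0\rangle\big)^2K\Big(\frac{\|X_i-x_0\|}{h}\Big)+\alpha\|\varphi\|^2 .\tag{1}$$
When $\alpha=0$, every value of $a_0$ can be completed into an exact fit. BEM therefore regularize the inverse of a local covariance operator. For a suitable amount of regularization they obtain the mean square error $O(h^4+1/(nF(h)))$. Their bound diverges as $\alpha\to0$.

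Other constructions also project the slope on a finite dimensional space, penalize it, or both. See Baíllo, Grané (2009), Barrientos-Marin, Ferraty, Vieu (2010), Huang, Ruppert (2021), Ferraty, Nagy (2022) and, for local polynomials, Jirak, Kneip, Meister, Pahl (2025).

### 1.2 The estimate when the penalty vanishes

Take $K=1_{[0,1]}$. Let $N$ be the number of curves in the ball $B(x_0,h)$, and label these curves $1,\dots,N$. Set $Z_i=X_i-x_0$ and $G=(\langle Z_i,Z_j\rangle)_{i,j\le N}$. Eliminating $\varphi$ from (1) gives
$$\widehat m_\alpha(x_0)=\sum_{i=1}^Nw_iy_i,\qquad w=\frac{(G+\alpha I)^{-1}\mathbf 1}{\mathbf 1^T(G+\alpha I)^{-1}\mathbf 1}.\tag{2}$$
The vector $w$ minimizes $\|\sum w_iZ_i\|^2+\alpha|w|^2$ subject to $\sum w_i=1$, where $|\cdot|$ is the Euclidean norm. The estimate is set to zero when $N=0$.

Formula (2) still makes sense at $\alpha=0$. It then gives the intercept of the affine interpolant whose slope has the smallest norm, and all positive kernels on $[0,1]$ lead to this same limit. The weights are the barycentric coordinates of the projection of $x_0$ on the affine hull of its neighbours. Such weights appear in the locally linear embedding of Roweis, Saul (2000), studied on finite dimensional manifolds by Wu, Wu (2018).

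*Does $\widehat m_0(x_0)$ estimate $m(x_0)$? More generally, how much regularization is really needed?* To our knowledge these questions have not been considered. The answer turns out to separate the two standard families of small ball probabilities discussed by BEM: rough curves need no regularization, whereas very smooth ones do.

Section 2 sets the framework and Section 3 contains the results. All proofs are in the last section.

## 2 Assumptions and framework

### 2.1 The distribution of the curves

$\mathbf B_1$: *The law of $X$ is log-concave and is not carried by a closed affine hyperplane. Moreover $F(h)>0$ for all $h>0$.*

Log-concavity is meant in the sense of Borell (1974). It holds for Gaussian curves and for curves with independent log-concave scores, but independence is not required. Unlike independence, it survives conditioning on a ball.

Let $Z$ have the law of $X-x_0$ given $\|X-x_0\|\le h$. Given $N$, the $Z_i$ are independent copies of $Z$, and $G$ is almost surely invertible. Put
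$$\bar z=\mathbb EZ,\qquad \Gamma=\mathbb E(Z\otimes Z),\qquad \chi(h)=\sup_{u\ne0}\frac{\langle\bar z,u\rangle^2}{\langle\Gamma u,u\rangle}.$$
Thus $F(h)\Gamma$ is the local covariance operator of BEM. The eigenvalues of $\Gamma$ are $\mu_1\ge\mu_2\ge\dots>0$. Note that $\|\bar z\|^2\le\chi\mu_1\le\chi h^2$.

### 2.2 The effective sample size

**Definition 1.** *For $N\ge1$ and $\alpha\ge0$, define $\kappa>0$ and $D\in(0,N)$ by*
$$\frac\alpha\kappa+\sum_j\frac{\mu_j}{\mu_j+\kappa}=N,\qquad D=N-\sum_j\Big(\frac{\mu_j}{\mu_j+\kappa}\Big)^2,\tag{3}$$
*and set*
$$\omega=1-\langle Z,(\Gamma+\kappa)^{-1}\bar z\rangle,\qquad \Lambda=\frac{\mathbb E\omega^2}{(\mathbb E\omega)^2}\ge1 .$$

The variable $\omega$ is the weight in the population version of (1), with $\Gamma^{-1}$ replaced by $(\Gamma+\kappa)^{-1}$. For $u=(\Gamma+\kappa)^{-1}\bar z$ we have $\langle\Gamma u,u\rangle\le\langle\bar z,u\rangle$. Hence
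$$0<\mathbb E\omega^2\le\mathbb E\omega,\qquad \mathbb E(1-\omega)^2\le1-\mathbb E\omega\le\chi(h).\tag{4}$$

### 2.3 Assumptions on the point and on the regression function

Our first theorem uses $\mathbf B_1$ alone. The next assumption forces $\Lambda\to1$.

$\mathbf B_2$: *$\chi(h)\to0$ as $h\to0$.*

It is implied by assumptions $\mathbf A_3$ and $\mathbf A_4$ of BEM, as the following Proposition shows.

**Proposition 2.** *Suppose that the coordinates of $X-x_0$ in an orthonormal basis are independent, with densities $f_j$. Suppose that $|f_j(u)-f_j(-u)|\le\delta|u|(f_j(u)+f_j(-u))$ for all $j$ and all $u$ in a fixed neighbourhood of $0$. Then $\chi(h)=O(h^2)$.*

For rates we use the same smoothness as BEM.

$\mathbf B_3$: *The function $m$ has a bounded second derivative near $x_0$.*

We then set $\mathcal B(h)=\mathbb E\big[m(x_0+Z)-m(x_0)-\langle m'(x_0),Z\rangle\big]=O(h^2)$.

### 2.4 Gaussian curves and the class Gamma

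Explicit results will be given in the Gaussian setting of BEM.

$\mathbf B_4$: *$X$ is centered Gaussian, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ in a basis $(e_j)$, and $\sum\langle x_0,e_j\rangle^2/\lambda_j^2<\infty$. The function $F$ belongs to de Haan's class Gamma: $F(h+x\rho(h))/F(h)\to e^x$ as $h\to0$, for all real $x$.*

See Mas (2012) for the Gamma variation of small ball probabilities. It implies $\rho(h)/h\to0$, and $F(xh)/F(h)\to0$ for $x<1$. We call $h/\rho(h)$ the *local dimension*, for a reason given by Lemma 13. The expected number of neighbours per local dimension is
$$\tau_n=\frac{nF(h)}{h/\rho(h)} .$$

## 3 Statement of the results

Given the curves, the variance of the estimate is $\sigma^2|w|^2$. The central result describes $w$ at an arbitrary point $x_0$.

**Theorem 3.** *Assume $\mathbf B_1$. Let $h>0$, $N\ge1$ and $\alpha\ge0$ vary along any deterministic sequence, probabilities being conditional on $N$.*

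*(i) If $D\to\infty$, then in probability*
$$\frac D\Lambda\,|w|^2\to1,\qquad \frac{\max_iw_i^2}{|w|^2}\to0 .\tag{5}$$
*Moreover, for any sequence of Borel functions $g$ with $|g(Z)|\le1$,*
$$\sum_{i=1}^Nw_ig(Z_i)=\frac{\mathbb E[\omega g(Z)]}{\mathbb E\omega}+o_P\big((\mathbb E\omega)^{-1/2}\big).\tag{6}$$

*(ii) If $D$ stays bounded, then $1/|w|^2$ is bounded in probability.*

*In particular, $|w|\to0$ in probability if and only if $D/\Lambda\to\infty$.*

So the estimate behaves like the population program regularized at level $\kappa$ and computed from $D$ observations. The level $\kappa$ is positive even when $\alpha=0$.

**Remark 4.** The parameter $\kappa$ and the ratio $N/D$ come from the theory of the prediction risk in ridge regression. See Hastie et al. (2022), Cheng, Montanari (2024), Misiakiewicz, Saeed (2024), and Bartlett et al. (2020) for bounds on interpolants. Our object is different: it is an unpenalized intercept, in a nonlinear model, with a noncentered design conditioned on a shrinking ball. A criterion for consistency also requires errors that vanish however slowly $D$ grows compared with $N$. We prove the required random matrix estimate in Proposition 12.

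From now on $h\to0$, $nF(h)\to\infty$, and $\alpha=\alpha_n\ge0$ is any deterministic sequence. The quantity $D$ is random through $N$.

**Theorem 5.** *Assume $\mathbf B_1$ and $\mathbf B_2$, and let $m$ be continuous at $x_0$. Then $\widehat m_\alpha(x_0)\to m(x_0)$ in probability if and only if $D\to\infty$ in probability. In that case, under $\mathbf B_3$,*
$$\widehat m_\alpha(x_0)-m(x_0)=\mathcal B(h)+\frac{\sigma}{\sqrt D}\,\zeta_n+O_P(\|\bar z\|)+o_P\big(h^2+D^{-1/2}\big),$$
*where $\zeta_n$ converges in law to $\mathcal N(0,1)$.*

**Remark 6.** The bias $\mathcal B(h)$ does not depend on the penalty. The Nadaraya-Watson estimate has the same expansion with $N$ in place of $D$. Under $\mathbf B_4$ we will see that $\|\bar z\|=o(h^2)$. At the scale $h^2+N^{-1/2}$, no choice of $\alpha$ therefore improves on the local average.

**Theorem 7.** *Assume $\mathbf B_4$, let $m$ be continuous at $x_0$, and take $\alpha=0$.*

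*(i) If $\lambda_{j+1}/\lambda_j\to1$, or if $\limsup\tau_n<1$, then $\widehat m_0(x_0)$ is consistent.*

*(ii) If $\limsup\lambda_{j+1}/\lambda_j<1$ and $\liminf\tau_n>1$, then it is not consistent.*

*(iii) Assume $\mathbf B_3$, $\lambda_j\sim cj^{-a}$ with $a>1$, and $\tau_n\to\tau\in[0,\infty]$. Let $\theta\in[0,1]$ solve $\theta(1-\theta)^{-1/a}=\tau$. Then*
$$\mathbb E\big(\widehat m_0(x_0)-m(x_0)\big)^2=\mathcal B(h)^2+\frac{a}{a-(a-1)\theta}\,\frac{\sigma^2}{nF(h)}+o\Big(h^4+\frac1{nF(h)}\Big).$$

**Remark 8.** By passing to subsequences, (iii) gives the rate $h^4+1/(nF(h))$ for every admissible bandwidth, with no regularizing sequence to choose. For Brownian motion in $L^2[0,1]$ we have $a=2$, and the variance factor is
$$1+\frac{\tau}{\sqrt{\tau^2+4}} .$$
Interpolating the noisy responses thus at most doubles the variance.

**Remark 9.** BEM select the bandwidth by $nh^4F(h)=1$. In case (iii) the local dimension is of order $h^{-2/(a-1)}$. At this bandwidth the variance factor is therefore $a$ if $a>3/2$, and $1$ if $a<3/2$. For $\lambda_j=e^{-cj}$ the local dimension is of order $\log(1/h)$, so (ii) applies and a penalty is indispensable.

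## 4 Conclusion

The local covariance operator has an unbounded inverse in all the cases above, but this fact does not decide whether regularization is needed. The deciding quantity is $D$. At $\alpha=0$ it equals $\sum\mu_j\kappa/(\mu_j+\kappa)^2$, a smoothed count of the local eigenvalues of the same order as $\kappa$.

Some questions remain open. Theorem 3 holds at every point, but we evaluate $\Lambda$ only under $\mathbf B_2$, and it would be useful to do so when $x_0$ is itself a sample curve. We have not treated spectral truncation, other regularizing filters, or designs that are not log-concave.

## 5 Proofs

On $\{N\ge1\}$ we have $\widehat m_\alpha(x_0)-m(x_0)=T_b+T_v$, where
$$T_b=\sum w_i\big(m(X_i)-m(x_0)\big),\qquad T_v=\sum w_i\varepsilon_i .$$
Both terms will be expressed through the projection orthogonal to $N$ independent vectors. The first subsection studies this projection and the spectrum of $\Gamma$. The second derives the theorems. The constants $C$ and $C_q$ may change from line to line. We write $\nu_1(B)\ge\nu_2(B)\ge\dots$ for the eigenvalues of $B$.

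### 5.1 Preliminary results

We use three known facts about a centered log-concave vector $\xi'\in\mathbb R^k$ with identity covariance.

- $\operatorname{Var}|\xi'|^2\le Ck$ with $C$ universal (Klartag, Lehec (2025), Theorem 1.1).
- A polynomial $R$ of degree at most two satisfies $\|R(\xi')\|_q\le C_q\|R(\xi')\|_2$, with $C_q$ independent of $k$ (Carbery, Wright (2001)).
- The density of $\xi'$ is bounded by a constant depending only on $k$. This is classical.

**Lemma 10.** *Let $Z\in\mathbb R^p$ have a log-concave density. Let $g$ be a random variable with $|g|\le1$, and let $\eta$ be a symmetric random sign independent of $(Z,g)$. Let $\xi$ be an $L^2$-orthonormal family in the span of $1$, $g+\eta$ and the coordinates of $Z$. Then for all $q\ge2$ and all matrices $B\ge0$,*
$$\|\langle B\xi,\xi\rangle-\operatorname{tr}B\|_q\le C_q(\|B\|\operatorname{tr}B)^{1/2}.\tag{7}$$

**Proof.** Consider first the standardized version $\xi'$ of $Z$. Write $B=\int_0^{\|B\|}\Pi_x\,dx$, where $\Pi_x$ projects on the eigenvectors with eigenvalue above $x$. The first fact, applied to marginals, bounds the standard deviation of $\langle B\xi',\xi'\rangle$ by
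$$C\int_0^{\|B\|}(\operatorname{rank}\Pi_x)^{1/2}dx\le C(\|B\|\operatorname{tr}B)^{1/2}.$$
The second fact gives the higher moments.

The projection of $g+\eta$ on the span of $(1,\xi')$ is affine in $\xi'$ and has $L^2$ norm at most $1$. The residual has $L^2$ norm at least $1$. Hence the normalized residual $\zeta$ satisfies $\|\zeta\|_q\le C_q$. Adding the coordinates $1$ and $\zeta$ adds to the quadratic form terms of $L^q$ norm at most $C_q\|B\|$. So (7) holds for $(\zeta,1,\xi')$.

Any other orthonormal family is the image of this one by a matrix $O$ with $OO^T=I$. The matrix $O^TBO$ has the same norm and trace as $B$. ∎

**Lemma 11.** *If $Y$ is log-concave in a Hilbert space and $q\ge1$ is an integer, then*
$$\mathbb E\|Y\|^{-2q}\le C_q\Big(\sum_{l>2q+1}\nu_l(\mathbb E\,Y\otimes Y)\Big)^{-q}.$$

**Proof.** By projection we may work in finite dimension, and we may assume that the sum is positive. Let $Y_l$ be the coordinates of $Y$ in an eigenbasis of its covariance. They are uncorrelated, with decreasing variances $b_l\ge\nu_{l+1}(\mathbb E\,Y\otimes Y)$.

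Put $k=2q+1$, and split the indices into their $k$ residue classes modulo $k$. The sum $S_i$ of the $b_l$ over class $i$ is at least $k^{-1}\sum_{l\ge k}b_l$. With independent symmetric signs $\eta_l$, set $U_i=S_i^{-1/2}\sum_{l\equiv i}\eta_lY_l$. Then $\|Y\|^2\ge(\min_iS_i)\,\mathbb E_\eta|U|^2$.

For fixed signs, $U$ is log-concave in $\mathbb R^k$ with identity covariance. Its density is bounded and $2q<k$, so $\mathbb E|U|^{-2q}\le C_q$. Jensen's inequality concludes. ∎

The form of the next approximations is known from the works quoted in Remark 4 and from Dereziński et al. (2020). The idea of revealing the observations one at a time while decreasing an auxiliary penalty comes from Cheng, Montanari (2024). A deterministic path of this kind also appears in Cheng (2026). Here the errors must depend on $D$ alone.

**Proposition 12.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. in $\mathbb R^p$, $p>N$, with $\mathbb E\,\xi\otimes\xi=I$ and satisfying (7). Let $\Sigma>0$, and define $\kappa,D$ by (3) from the eigenvalues of $\Sigma$, with $\alpha=0$. Let $P$ be the projection orthogonal to the vectors $\Sigma^{1/2}\xi_i$, and let $M=\Sigma^{1/2}P\Sigma^{1/2}$. Fix $x\neq0$.*

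*Outside an event of probability at most $C_qD^{-q}$ for every $q$, the following hold up to factors $1+O(D^{-1/10})$:*
$$\operatorname{tr}M\simeq N\kappa,\qquad \operatorname{tr}M^2\simeq N^2\kappa^2\Big(\frac1D-\frac1N\Big),$$
$$|Px|^2\simeq\kappa\langle(\Sigma+\kappa)^{-1}x,x\rangle,\qquad |\Sigma^{1/2}Px|^2\simeq\frac{N\kappa^2}{D}\langle\Sigma(\Sigma+\kappa)^{-2}x,x\rangle .$$

**Proof.** We may assume that $D$ is large. Put $J=ND/(N-D)\ge D$.

*Step 1: a chain of matrices.* For $0\le k\le N$ put $r=N-k$. Let $B_k$ be the inverse of the compression of $N\kappa\Sigma^{-1}+rI$ to $\{\xi_1,\dots,\xi_k\}^\perp$, extended by zero. Then
$$B_0=N^{-1}\Sigma(\Sigma+\kappa)^{-1},\qquad B_N=M/(N\kappa),\qquad r\|B_k\|<1 .$$
We drop the index $k$. With $E=B-rB^2\ge0$ and $\tilde x=\Sigma^{-1/2}x$, set
$$t=\operatorname{tr}B,\quad s=\operatorname{tr}B^2,\quad e=\operatorname{tr}E=t-rs,\quad f=\langle B\tilde x,\tilde x\rangle,\quad g=|B\tilde x|^2 .$$
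Initially $t=1$, $s=1/(N+J)$ and $e/s=J$.

Put $b=3/(r+\sqrt J)$. Call the time $k$ *good* if two conditions hold:

- $|t-1|\le b^{1/3}$;
- the logarithms of $e/s$, $g/s$ and $f$ lie within $J^{-1/10}$ of their initial values.

If $N$ is good, the Proposition follows, because $e_N=t_N$ and $(N+J)/J=N/D$. At a good time, $s=t/(r+e/s)$ gives
$$s\le\frac2{r+J},\qquad e\asymp Js\le\frac{2J}{r+J},\qquad \|B\|\le\min(1/r,\sqrt s)\le b,\qquad s\le2b .$$

*Step 2: one step from a good time.* Write $\xi=\xi_{k+1}$, $A=\langle B\xi,\xi\rangle$ and $L=I-B\xi\xi^T/A$. The new constraint replaces $B$ by
$$B'=B-B\xi\xi^TB/A=LB=LBL^T .$$
Lowering $r$ then gives $B_{k+1}=B'(I-B')^{-1}$. With $\Phi=(I-B')^{-1}L$, it follows that
$$B_{k+1}\tilde x=\Phi B\tilde x,\qquad B_{k+1}^2=\Phi B^2\Phi^T,\qquad E_{k+1}=\Phi E\Phi^T.\tag{8}$$
For the last identity, note that $LEL^T=B'-rB'^2$ and $E_{k+1}=(B'-rB'^2)(I-B')^{-2}$.

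In this proof $O(\beta)$ denotes a variable whose restriction to $\{A\ge1/2\}$ has conditional $L^q$ norm at most $C_q\beta$, for every $q$. The symbol $\Delta(\beta)$ denotes a martingale difference whose conditional $L^q$ norms are at most $C_q\beta$.

By (7), $A=t+O(b^{1/2})=1+O(b^{1/3})$ and $|B\xi|^2=s+O(b^{3/2})$. Let $y$ be a unit vector depending on the past. Then $|Ly-y|=O(b^{1/2})$, and
$$|Ly|^2=1-2\langle By,\xi\rangle\langle y,\xi\rangle+s\langle y,\xi\rangle^2+O(b^{4/3})=1+O(b),$$
$$|\Phi y|^2=|Ly|^2+2\langle B'Ly,Ly\rangle+O(b^2)=|Ly|^2+2\langle By,y\rangle+O(b^{3/2}).$$
Consequently
$$|\Phi y|^2=1+s+\Delta(b)+O(b^{4/3}).\tag{9}$$
The drift $s$ does not depend on $y$. Averaging (9) over eigenvectors in (8), we see that each of $s_{k+1}/s$, $e_{k+1}/e$ and $g_{k+1}/g$ has the form (9).

Next, $B_{k+1}=B'+B'(I-B')^{-1}B'$ and $g\le bf$ give
$$f_{k+1}=f-\frac{\langle B\tilde x,\xi\rangle^2}A+g\,(1+O(b))=f\big(1+\Delta(b)+O(b^{4/3})\big).$$

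For the trace we combine two expressions. The second comes from $(r-1)B_{k+1}=rB'-LEL^T(I-B')^{-1}$:
$$t_{k+1}-t=-\frac{|B\xi|^2}{A}+s\,(1+O(b)),$$
$$(r-1)(t_{k+1}-1)-r(t-1)=\frac{\langle E\xi,\xi\rangle}A-e\,(1+O(b)).$$
Let $z=(r+J)(t-1)$, so that $z_0=0$. Add $J$ times the first line to the second, and replace $1/A$ by $1/t$. This yields
$$z_{k+1}-z=\Delta(e)+(e-Js)\Big(\frac1t-1\Big)+O(eb^{1/2}).\tag{10}$$
At a good time the middle term is at most $CJ^{-1/10}eb^{1/3}$ in absolute value.

*Step 3: summation.* Call a step *tame* if $A\ge1/2$ and if $s,e,f,g$ are each multiplied by a factor in $[1/2,3/2]$. Stop at the first step that is not tame or at the first time that is not good. A step from a good time fails to be tame with probability at most $C_qb^q$, for every $q$. Summed over $k$, this is smaller than any negative power of $J$.

On tame steps, the logarithms of $e/s$, $g/s$ and $f$ have increments $\Delta(b)+O(b^{4/3})$, since the drift $s$ cancels in the ratios. By the Burkholder and Minkowski inequalities, their maximal deviations along the tame steps before stopping have $L^q$ norm at most
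$$C_q\Big[\Big(\sum_kb^2\Big)^{1/2}+\sum_kb^{4/3}\Big]\le C_qJ^{-1/6}.$$

Over good times we also have $\sum e^2\le CJ$, $\sum eb^{1/2}\le CJ^{1/2}$ and $\sum eb^{1/3}\le CJ^{2/3}$. By (10), the corresponding maximum of $|z|$ has $L^q$ norm at most $C_qJ^{2/3-1/10}$.

A time that is not good requires either a logarithmic deviation above $J^{-1/10}$, or $|z|>(r+J)b^{1/3}\ge J^{2/3}$. Markov's inequality with large $q$ ends the proof. ∎

Mas (2008) studied the entries of the local covariance operator as $h\to0$. We need its eigenvalues uniformly in the index.

**Lemma 13.** *Assume $\mathbf B_4$. Put $v=h\rho(h)$ and $\Theta(t)=\sum_j\lambda_j/(\lambda_j+t)$. As $h\to0$,*
$$\mu_j\sim\frac{\lambda_jv}{\lambda_j+v}\ \text{ uniformly in }j,\qquad \Theta(v)\sim\frac h{\rho(h)},\qquad \chi(h)=O(h^2).$$

**Proof.** Let $u=\sum\lambda_j^{-1}\langle x_0,e_j\rangle e_j\in H$. By the Cameron-Martin formula, the law of $X-x_0$ has a density proportional to $e^{-\langle u,z\rangle}$ with respect to the law of $X$. Hence $F$ is equivalent to a constant times the centered small ball probability.

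Moreover, the law of $Z$ has density $1+O(h)$, uniformly, with respect to its counterpart at $x_0=0$. That counterpart is symmetric, so $\chi=O(h^2)$. By the min-max principle it suffices to prove the first claim for $x_0=0$, where $\Gamma$ is diagonal.

Let $S=h^2-\|Z\|^2$. Given the other coordinates, $\langle Z,e_j\rangle$ is a Gaussian variable truncated to a symmetric interval. Integration by parts gives
$$\mathbb E\langle Z,e_j\rangle^2=\lambda_j\mathbb E\big(1-e^{-S/(2\lambda_j)}\big)=v\int_0^\infty e^{-xv/\lambda_j}\,\mathbb P(S>2vx)\,dx .$$
By Gamma variation, $\mathbb P(S>2vx)=F(\sqrt{h^2-2vx})/F(h)\to e^{-x}$. Since $F$ is log-concave, for $x\ge1$ and small $h$ we have
$$\mathbb P(S>2vx)\le\frac{F(h-x\rho)}{F(h)}\le\Big(\frac{F(h-\rho)}{F(h)}\Big)^x\le e^{-x/2}.$$
The convergence therefore holds in $L^1(dx)$, and it is uniform by monotonicity. Replacing the probability by $e^{-x}$ causes an error $o(\min(v,\lambda_j))$, uniformly in $j$. This proves the first claim.

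Summing over $j$ gives $v\Theta(v)\sim\mathbb E\|Z\|^2\sim h^2$, which is the second. ∎

### 5.2 Derivation of the main results

**Proof of Proposition 2.** Let $Z^j$ be the coordinates of $Z$. Given all the $|Z^j|$, their signs are independent, with means at most $\delta|Z^j|$ in absolute value. Put $\Xi=\sum u_j^2\,\mathbb E(Z^j)^2$. The conditional variance gives $\langle\Gamma u,u\rangle\ge(1-\delta^2h^2)\Xi$. On the other hand,
$$|\langle\bar z,u\rangle|\le\delta\sum|u_j|\,\mathbb E(Z^j)^2\le\delta h\,\Xi^{1/2}.\qquad∎$$

We now prepare the proof of Theorem 3(i). Replace $Z_i$ by $(\pi_pZ_i,\sqrt{\alpha/p}\,\mathcal N_i)$. Here $\pi_p$ projects on the first $p$ eigenvectors of $\Gamma$, and the $\mathcal N_i$ are independent standard Gaussian vectors in $\mathbb R^p$, omitted if $\alpha=0$.

For fixed $(h,N,\alpha)$ and $p\to\infty$, the new Gram matrix tends to $G+\alpha I$ in probability. The new $\kappa$, $D$ and $\omega$, computed without penalty, tend to the old ones, the last in $L^2$. We choose $p$ large enough along the sequence, and rescale.

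We may thus assume that $\alpha=0$, that $\kappa=1$, and that $Z$ has a log-concave density in a finite dimension larger than $N$. The $g(Z_i)$ become variables $g_i$, bounded by $1$, such that the pairs $(Z_i,g_i)$ are i.i.d.

We need a stability property. Let $\phi(x)=x/(1+x)^2$, so that $|d\log\phi/d\log x|\le1$. The derivative of $\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}$ in $\log\kappa$ is $-\operatorname{tr}\phi(\Sigma/\kappa)$, and $D=\operatorname{tr}\phi(\Gamma)$. This implies:

**(S)** *Suppose that $N'=N+o(D)$, and that the traces of $\Sigma(\Sigma+1)^{-1}$ and of its square differ by $o(D)$ from those for $\Gamma$. Then the parameters of $(\Sigma,N')$ are $\kappa'=1+o(1)$ and $D'\sim D$.*

Let $\Sigma$ be the second moment matrix of $V=(U,Z)$, with $U$ a real random variable. By interlacing, the two traces differ from those for $\Gamma$ by at most $1$. So (S) applies with $N'=N$, $N-1$ or $N-2$. We write $e_0=(1,0)$.

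#### 5.2.1 Bias term

Define the positive bilinear form
$$Q(U,U')=\mathbb E\,UU'-\langle(\Gamma+1)^{-1}\mathbb E\,UZ,\ \mathbb E\,U'Z\rangle .$$
Note that $Q(1,U)=\mathbb E\,\omega U$. With $\mathbf U=(U_1,\dots,U_N)^T$, block inversion gives
$$|Pe_0|^2=\frac1{1+\mathbf U^TG^{-1}\mathbf U},\qquad \langle(\Sigma+1)^{-1}e_0,e_0\rangle=\frac1{1+Q(U,U)} .$$

Put $c=(\mathbb E\omega)^{-1/2}$, so that $Q(c,c)=1$. Let $\eta$ be an independent symmetric sign, and take for $U$ any of $c$, $g\pm\eta$, $c+g\pm\eta$. In each case $\Sigma$ is invertible, $Q(U,U)$ is bounded, and Lemma 10 applies to $\Sigma^{-1/2}V$. By Proposition 12 and (S),
$$\mathbf U^TG^{-1}\mathbf U=Q(U,U)+o_P(1).$$
Polarize, then average over the two signs:
$$c^2\,\mathbf 1^TG^{-1}\mathbf 1=1+o_P(1),\qquad c\,\mathbf 1^TG^{-1}\mathbf g=c\,\mathbb E\,\omega g+o_P(1).$$
By (4), $|c\,\mathbb E\,\omega g|\le1$. Taking the ratio proves (6).

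#### 5.2.2 Variance term

Now let $V=(c,Z)$. One checks that $(\Sigma+1)^{-1}e_0=\frac12\big(1,-c(\Gamma+1)^{-1}\bar z\big)$. Hence
$$\vartheta:=\langle\Sigma(\Sigma+1)^{-2}e_0,e_0\rangle=\frac{c^2\,\mathbb E\omega^2}4=\frac{\Lambda}{4c^2}.$$

A subscript $i$, or $12$, on $P$ and $M$ means that observation $i$, or observations $1$ and $2$, are removed. Let $\Omega,\Omega_i,\Omega_{12}$ be the events on which the conclusions of Proposition 12 hold for these samples, with $x=e_0$. On each of them, the corresponding matrices satisfy
$$\operatorname{tr}M\sim N,\quad \operatorname{tr}M^2\le\frac{2N^2}D,\quad |Pe_0|^2\to\frac12,\quad |\Sigma^{1/2}Pe_0|^2\sim\frac{N\vartheta}D .\tag{11}$$

Write $Pe_0=e_0-\sum\beta_iV_i$. The vector $\beta=c(G+c^2\mathbf 1\mathbf 1^T)^{-1}\mathbf 1$ is proportional to $w$, and $c\sum\beta_i=1-|Pe_0|^2$. So on $\Omega$,
$$\frac D\Lambda|w|^2\sim\frac1N\sum_{i=1}^NW_i,\qquad\text{where } W_i=\frac{ND\beta_i^2}{\vartheta}.\tag{12}$$

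*A moment bound.* We construct a permutation invariant event $\mathcal G\subset\Omega$ such that
$$\mathbb P(\mathcal G^c)\le C_qD^{-q}\ \text{ for all }q,\qquad \mathbb E[W_1^4 1_{\mathcal G}]\le C.\tag{13}$$
We have
$$Pe_0=P_1e_0-\beta_1P_1V_1,\qquad \beta_1=\langle P_1e_0,V_1\rangle/|P_1V_1|^2 .\tag{14}$$
On $\Omega_1$, $\|M_1\|=o(N)$, so deleting a fixed number of eigenvalues of $M_1$ leaves a trace above $N/2$. Condition on $V_2,\dots,V_N$, and apply (7) to the numerator of $\beta_1$ and Lemma 11 to its denominator. This gives $\mathbb E[W_1^41_{\Omega_1}]\le C$. If $D\ge N/2$, the event $\mathcal G=\Omega\cap\bigcap_i\Omega_i$ therefore satisfies (13).

Suppose $D<N/2$. Put $\ell=D^{3/4}$, and apply Proposition 12 to $\Sigma'=(\Sigma^{-1}+\ell/N)^{-1}$ with the same $\xi_i$. Each eigenvalue $p_j$ of $\Sigma(\Sigma+1)^{-1}$ becomes $p_j/(1+\ell p_j/N)$. The traces in (S) move by $O(\ell)=o(D)$.

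The new matrix is $M'=M(I+\ell M/N)^{-1}$. It satisfies $\|M'\|^2\le N^2/\ell^2=o(N^2/D)$. Outside an event of probability $C_qD^{-q}$ it also satisfies $\operatorname{tr}M'^2\ge N^2/(3D)$, and then
$$\sum_{l>10}\nu_l(M)^2\ge\frac{N^2}{4D}.\tag{15}$$
Let $\mathcal G$ be the intersection of $\Omega$ with this event. Since $M_1\ge M$, inequality (15) holds for $M_1$ on $\mathcal G$. That property of $M_1$ does not involve $V_1$.

Let $\Pi$ be the projection orthogonal to $\Sigma^{1/2}P_1e_0$. Applying $\Pi\Sigma^{1/2}$ to the first identity in (14) gives
$$|\beta_1|\,|\Pi M_1\xi_1|\le|\Sigma^{1/2}Pe_0| .$$
Thus $W_1\le2N^2/|\Pi M_1\xi_1|^2$ on $\mathcal G$. Lemma 11 with $q=4$, conditionally on $V_2,\dots,V_N$, yields
$$\mathbb E[W_1^41_{\mathcal G\setminus\Omega_1}]\le CD^4\,\mathbb P(\Omega_1^c)\le C .$$
This proves (13).

*A law of large numbers.* The pair $(\beta_1,\beta_2)$ solves
$$\sum_{j=1}^2\langle P_{12}V_i,V_j\rangle\beta_j=\langle P_{12}e_0,V_i\rangle,\qquad i=1,2 .$$
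By (7) and (11), the diagonal entries of this system are $N(1+o_P(1))$. The off-diagonal entry has conditional second moment $\operatorname{tr}M_{12}^2$, which is $o(N^2)$ on $\Omega_{12}$. Hence
$$W_i=R_i^2+o_P(1),\qquad R_i=\frac{\langle P_{12}e_0,V_i\rangle}{|\Sigma^{1/2}P_{12}e_0|},\qquad i=1,2 .$$
Given $V_3,\dots,V_N$, the variables $R_1$ and $R_2$ are independent. They have second moment $1$ and bounded higher moments. With (13) we get $\mathbb E[W_11_{\mathcal G}]\to1$ and $\mathbb E[W_1W_21_{\mathcal G}]\to1$.

By exchangeability, $N^{-1}\sum W_i\to1$ in probability. Also $\mathbb E[N^{-2}\sum W_i^21_{\mathcal G}]\le C/N$, so $\max W_i/N\to0$ in probability. In view of (12), this proves (5).

All these bounds hold once $D$ exceeds a universal constant. So (12) and (13) also give
$$\mathbb P\big(D|w|^2/\Lambda>x\mid N\big)\le Cx^{-4}+C_qD^{-q}\qquad(x>0).\tag{16}$$
This inequality passes to the original setting by letting $p\to\infty$.

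#### 5.2.3 Proof of the theorems

**Proof of Theorem 3.** Part (i) has just been proved. For (ii), the variational description of $w$ shows that $|w|$ is nonincreasing in $\alpha$. By (3), $D$ increases continuously to $N$ as $\alpha\to\infty$.

Suppose that $D$ is bounded but $|w|^{-2}$ is not tight. Along a subsequence, $\mathbb P(|w|^{-2}>x_n)$ is then bounded away from zero for some $x_n\to\infty$. Since $|w|^2\ge1/N$, we have $x_n<N$. Increase the penalty until $D=x_n/2$. Part (i) and $\Lambda\ge1$ show that the original weights satisfy $|w|^{-2}\le(1+o_P(1))x_n/2$, a contradiction.

The last assertion follows by taking subsequences. ∎

**Proof of Theorem 5.** Theorem 3 holds along arbitrary sequences, so it can be applied conditionally on the random $N$.

Suppose $D\to\infty$ in probability. By (4) and $\mathbf B_2$, $\Lambda\to1$, and (6) becomes
$$\sum w_ig(Z_i)=\mathbb Eg(Z)+o_P\Big(\sup_{\|z\|\le h}|g(z)|\Big).\tag{17}$$
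With $g=m(x_0+\cdot)-m(x_0)$, this gives $T_b\to0$ in probability. By (5) and Lindeberg's theorem, $\zeta_n=\sqrt D\,T_v/\sigma$ is asymptotically standard normal. Consistency follows.

Under $\mathbf B_3$, apply (17) to the first order Taylor remainder of $m$. Its contribution to $T_b$ is $\mathcal B(h)+o_P(h^2)$. For the linear part, compare $w$ with uniform weights in the variational problem, and use $|w|^2\ge1/N$:
$$\mathbb E\Big[\Big\|\sum w_iZ_i\Big\|^2\,\Big|\,N\Big]\le\mathbb E\Big[\Big\|\frac1N\sum Z_i\Big\|^2\,\Big|\,N\Big]\le\|\bar z\|^2+\frac{h^2}N .\tag{18}$$
Since $D\le N$, the expansion follows.

Conversely, suppose that the estimate is consistent. There are $t_0,c_0>0$ such that $|\mathbb Ee^{it\varepsilon}|\le e^{-c_0t^2}$ for $|t|\le t_0$. With $t=t_0/\max(1,|w|)$,
$$\big|\mathbb E\big[e^{it(T_b+T_v)}\mid X_1,\dots,X_n\big]\big|\le\exp\big(-c_0t_0^2\min(1,|w|^2)\big).$$
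The left side tends to $1$ in probability, so $|w|\to0$ in probability. By Theorem 3(ii), $D\to\infty$ in probability. ∎

**Proof of Theorem 7.** Assumption $\mathbf B_1$ holds, and so does $\mathbf B_2$ by Lemma 13. We have $D=\sum\phi(\mu_j/\kappa)$. Replacing $\mu_j$ by $\lambda_jv/(\lambda_j+v)$ changes $\kappa$, and then $D$, by a factor $1+o(1)$, uniformly in $N$.

After this replacement, put $\theta_n=v/(v+\kappa)$ and $t=(1-\theta_n)v$. The terms of the first sum in (3) become $\theta_n\lambda_j/(\lambda_j+t)$. With $\Psi(t)=\sum\phi(\lambda_j/t)=-t\Theta'(t)$, we obtain
$$N=\theta_n\Theta(t),\qquad D\sim(1-\theta_n)N+\theta_n^2\Psi(t),\qquad t\le v\to0 .\tag{19}$$
Also $N/(nF(h))\to1$ in probability, so $N/\Theta(v)=\tau_n(1+o_P(1))$.

*(i)* If $\lambda_{j+1}/\lambda_j\to1$, the number of eigenvalues in $[t,2t]$ tends to infinity, and so does $\Psi(t)$. The expression for $D$ in (19) is at least $\min(N/2,\Psi(t)/4)$, which tends to infinity.

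If $\limsup\tau_n<1$, then $\theta_n\le N/\Theta(v)$ stays away from $1$ with probability tending to one, and $D$ is of order $N$. In both cases Theorem 5 applies.

*(ii)* Each dyadic interval contains a bounded number of eigenvalues, so $\Psi\le C$. Therefore
$$N\le\Theta(t)\le\Theta(v)+C\log(v/t).$$
With probability tending to one, $N-\Theta(v)\ge c_1N$ for some $c_1>0$. Then $1-\theta_n=t/v\le e^{-c_1N/C}$, and $D$ is bounded by (19). Theorem 5 excludes consistency.

*(iii)* Comparison with integrals gives $\Theta(t)\sim Ct^{-1/a}$ and $\Psi(t)\sim\Theta(t)/a$. By (19), uniformly in $N\geq1$,
$$\frac N{\Theta(v)}\sim\theta_n(1-\theta_n)^{-1/a},\qquad \frac DN\sim1-\theta_n+\frac{\theta_n}a .$$
So $\theta_n\to\theta$ in probability. By (5),
$$nF(h)\,|w|^2\to\frac a{a-(a-1)\theta}\quad\text{in probability.}\tag{20}$$

To take expectations, we show that $Y=N|w|^2$ satisfies $\mathbb E[Y^2\mid N]\le C$ for all $N\ge1$ and all small $h$. Since $w^TGw\le h^2$,
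$$|w|^2\le h^2\operatorname{tr}G^{-1}=h^2\sum_i\operatorname{dist}\big(Z_i,\operatorname{span}(Z_j,\,j\ne i)\big)^{-2}.$$
Lemma 13 gives $\mu_{j+k}\ge C^{-1}k^{-a}\mu_j$ for all $j,k\ge1$. Since $\sum\mu_j\sim h^2$, it follows that $\sum_{j\ge N+9}\mu_j\ge C^{-1}N^{-a}h^2$. By Lemma 11 and interlacing, $\mathbb E[Y^4\mid N]\le CN^{4a+8}$.

On the other hand $D\asymp N$, so (16) gives $\mathbb P(Y>x\mid N)\le Cx^{-4}+C_qN^{-q}$. Use this bound, with $q$ large, for $x\le N^{4a+8}$, and use the fourth moment beyond. Integrating $2x\,\mathbb P(Y>x\mid N)$ proves the claim.

As $N$ is binomial, $\mathbb E[(nF(h)/N)^21_{N\ge1}]\le C$. The left side of (20) is thus bounded in $L^2$, and its mean converges. This gives the announced value of $\mathbb ET_v^2=\sigma^2\mathbb E|w|^2$.

The contribution of the Taylor remainder to $T_b$ is at most $Ch^2\sqrt Y$ in absolute value. By uniform integrability and (17), it equals $\mathcal B(h)+o(h^2)$ in $L^2$. The linear part is negligible by (18), since $\|\bar z\|^2\le\chi\mu_1=O(h^2v)=o(h^4)$. Finally $\mathbb E\,T_bT_v=0$, and $\mathbb P(N=0)\le e^{-nF(h)}$. ∎
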